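\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}

\title{How Many Observation Times Determine the Initial State\\
of a Nonlinear Subdiffusion Equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the initial state of a semilinear subdiffusion
equation of order $\alpha\in(0,1)$ from observations at finitely many times in
$(0,T]$, none of which need be small. Let $L$ be the Lipschitz constant of the
nonlinearity and put $\Lambda=L^{1/\alpha}T$. We prove that any
$C(1+\Lambda)\log(2+\Lambda)$ times determine the initial state with global
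Lipschitz stability, and that $C\Lambda$ times suffice if they are equally
spaced. For Lipschitz nonlinearities on $L^2$ the order $\Lambda$ is necessary,
wherever the times lie in $[T/2,T]$. A single time fails even for the scalar
nonlinearity $L\sin u$: for every $\alpha$ and all large $L$, two different
smooth initial states reach the same state at time $T$. With enough observation
times, a rescaled Gaussian prior contracts at the minimax rate.
\end{abstract}

\section{Introduction}

The initial state of a diffusion process must often be inferred from later
measurements. These may begin long after the process has started, and they are
usually taken on only a few occasions. Before asking how accurately the state
can be estimated, one has to know whether such data determine it.

In the Bayesian approach \cite{Stuart}, this question enters through a stability
estimate. General theory shows that the posterior fits the observed part of the
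solution, and stability turns that fit into contraction around the true
parameter \cite{Nickl}. Lu, Zu and Jia \cite{LZJ} recently carried out this
programme for the initial state of the semilinear subdiffusion equation
$\partial_t^\alpha u-\Delta u=f(u)$. They sample times uniformly from $(0,T]$,
but their stability argument uses only a short initial interval $(0,T_*)$.

The restriction comes from the deterministic theory. For $\alpha=1$, the state
at any one time determines the initial state \cite{LM}, and the same holds for
linear subdiffusion \cite{SY}. For semilinear subdiffusion, Wu, Yang and Zhou
\cite[Theorem 2.1]{WYZ} proved stability from one time, provided that it lies
below a threshold depending on the Lipschitz constant of $f$. They gave
numerical evidence that a restriction is needed. Cong and Tuan \cite{CT} showed
that trajectories of a scalar Caputo ODE never meet, whereas those of a system
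can; linear systems were analysed further in \cite{DDV}. In the opposite
direction, a function which vanishes on a whole time interval together with its
fractional derivative vanishes at all earlier times \cite{KJ}. We ask what
happens between one time and an interval of times: \emph{if the early
observations are missing, how many later ones are needed?} To our knowledge, it
was not known that any finite number suffices.

This paper makes three contributions. Let $L$ be the Lipschitz constant of $f$
and $\Lambda=L^{1/\alpha}T$. First, we show that any
$C(1+\Lambda)\log(2+\Lambda)$ times in $(0,T]$, or any $C\Lambda$ equally spaced
ones, give a global Lipschitz stability estimate (Theorem~\ref{thm:stab}). This
removes the smallness condition of \cite{WYZ}. Second, we show that the order
$\Lambda$ cannot be improved among Lipschitz maps of $L^2$
(Theorem~\ref{thm:few}), and that backward uniqueness fails for the scalar
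equation with $f(u)=L\sin u$ (Theorem~\ref{thm:sine}). Third, we obtain matching
upper and lower bounds for posterior contraction from finitely many observation
times (Theorems~\ref{thm:post} and~\ref{thm:minimax}).

The main tool is a Carleman estimate whose weight has poles at the observation
times. It adapts an idea of Sawyer \cite{Sawyer} and Jerison and Kenig
\cite{JK}, who subtract a Taylor polynomial from a fundamental solution. We
subtract a Lagrange interpolant and control the remainder through the classical
link between divided differences and sums of exponential variables \cite{HW}.
Theorem~\ref{thm:sine} uses Young measures in the manner of \cite{Tartar}.

Section~\ref{sec:model} fixes the model and the sampling scheme.
Section~\ref{sec:stab} proves stability, Section~\ref{sec:non} constructs the
counterexamples, and Section~\ref{sec:post} treats the posterior.

\section{Model, notation, and statistical setting}\label{sec:model}

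Let $\Omega=(0,1)^d$ with $1\le d\le3$, and let $A=-\Delta$ with Dirichlet
conditions. Its orthonormal eigenfunctions $e_j$ are uniformly bounded products
of sines, with increasing eigenvalues $\lambda_j\simeq j^{2/d}$. For $s\in\RR$
put $\|v\|_{\dot H^s}^2=\sum_j\lambda_j^s(v,e_j)^2$, and write $\|\cdot\|$ for
the norm of $L^2(\Omega)$. Constants $C,c>0$ may change from line to line, and
$C_\alpha,c_\alpha$ depend only on $\alpha$. For $0<\alpha<1$ we consider
\begin{equation}\label{pde}
\partial_t^\alpha u+Au=f(u)\quad\text{on }(0,T],\qquad u(0)=\theta,
\end{equation}
where $\partial_t^\alpha$ is the Caputo derivative and $f:L^2\to L^2$ satisfies
\begin{equation}\label{lip}
f(0)=0,\qquad \|f(v)-f(v')\|\le L\|v-v'\| .
\end{equation}
This includes every $L$-Lipschitz scalar function vanishing at $0$. Throughout,
$\Lambda=L^{1/\alpha}T$.

Solutions are mild solutions, $u_\theta=F\theta+E*f(u_\theta)$, where $*$ is
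convolution on $(0,t)$. On an eigenfunction with eigenvalue $\lambda$, the
operators $E(t)$ and $F(t)$ act by the Mittag-Leffler multipliers
\begin{equation}\label{laplace}
\begin{gathered}
E_\lambda(t)=\int_0^\infty e^{-pt}k_\lambda(p)\,dp,\qquad
F_\lambda(t)=\int_0^\infty e^{-pt}\kappa_\lambda(p)\,dp,\\
k_\lambda(p)=\frac{\sin\pi\alpha}{\pi}\,
\frac{p^\alpha}{p^{2\alpha}+2\lambda p^\alpha\cos\pi\alpha+\lambda^2},\qquad
\kappa_\lambda(p)=\frac{\lambda}{p}k_\lambda(p).
\end{gathered}
\end{equation}
The denominator is comparable to $(p^\alpha+\lambda)^2$. We use the standard
facts \cite{Jin}
\[
F_\lambda(t)\simeq\frac1{1+\lambda t^\alpha},\qquad
0<E_\lambda(t)\le\frac{Ct^{\alpha-1}}{(1+\lambda t^\alpha)^2},\qquad
F_\lambda'=-\lambda E_\lambda,\qquad
\lim_{\lambda\to\infty}\lambda F_\lambda(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)} .
\]
Hence $F(t)$ and $t^{1-\alpha}E(t)$ map $\dot H^s$ to $\dot H^{s+2\nu}$ with norm
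at most $Ct^{-\alpha\nu}$, for $0\le\nu\le1$. The contraction principle and the
fractional Gronwall inequality give a unique solution for each
$\theta\in\dot H^{-2}$, and
\begin{equation}\label{fwd}
\|u_\theta(t)-u_\vartheta(t)\|\le Ct^{-\alpha}\|\theta-\vartheta\|_{\dot H^{-2}},
\qquad
\|u_\theta(t)\|_{L^\infty}\le C\|u_\theta(t)\|_{\dot H^{7/4}}\le Ct^{-\alpha}\|\theta\| .
\end{equation}
The multiplier bounds also show that $\cK\phi:=F(T)^{-1}(E*\phi)(T)$ satisfies
\begin{equation}\label{K}
\|\cK\phi\|_{\dot H^{s-\mu}}\le C\int_0^T(T-t)^{\alpha\mu/2-1}\|\phi(t)\|_{\dot H^s}\,dt,
\qquad 0<\mu\le2 .
\end{equation}

Let $Z\subset(0,T]$ be a set of $n\ge1$ observation times. The data $D_N$ consist
of independent triples $(Y_i,t_i,x_i)$, $1\le i\le N$. Here $(t_i,x_i)$ is uniform
on $Z\times\Omega$ and $Y_i=u_\theta(t_i,x_i)+\epsilon_i$, with independent
standard normal noise. Their law is $\PP_\theta^N$. For a prior $\Pi$, the
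posterior $\Pi(\cdot\mid D_N)$ has $\Pi$-density proportional to
$\exp(-\frac12\sum_i(Y_i-u_\theta(t_i,x_i))^2)$.

\section{Weighted estimates and stability}\label{sec:stab}

For a nonempty finite set $S\subset(0,T]$, let $I_Sw$ be the Lagrange interpolant
of $w$ at $S$, and define
\[
R_S(s)=\prod_{\tau\in S}\frac1{\tau-s},\qquad
G_S(s)=\frac{R_S'(s)}{R_S(s)}=\sum_{\tau\in S}\frac1{\tau-s},\qquad
\sigma_S=(G_S^2+G_S')^{-1/2}.
\]
Since $G_S'=\sum_\tau(\tau-s)^{-2}$ and $|G_S''|\le2(G_S')^{3/2}$, we have
\begin{equation}\label{sigma}
\sigma_S\le\min\{\operatorname{dist}(\cdot,S),\,|G_S|^{-1}\},\qquad|\sigma_S'|\le2 .
\end{equation}
Fix $r$ with $1<r<\min\{1/\alpha,1/(1-\alpha)\}$. Norms $L^r(J)$ over a time
interval $J$ refer to $L^2(\Omega)$-valued functions.

\begin{lemma}[Carleman estimate]\label{lem:carl}
Let $S\subset(0,t_*]$ and $w=Fh+E*g$, where $h\in\dot H^{-2}$ and
$t^\alpha\|g(t)\|$ is bounded. Then
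\[
\|R_S(w-I_Sw)\|_{L^r(0,t_*)}\le
C_\alpha\|\sigma_S^\alpha R_Sg\|_{L^r(0,t_*)}+C(S,\alpha)\max_{\tau\in S}\|w(\tau)\|<\infty .
\]
\end{lemma}

\begin{proof}
Finiteness follows from \eqref{sigma} and the choice of $r$. We drop the
subscript $S$. Let $k(p),\kappa(p)$ be the operators with multipliers
$k_\lambda(p),\kappa_\lambda(p)$, and extend $k,\kappa,E,F,w$ by zero to negative
arguments.

\emph{Step 1: a formula for the interpolation error.}
Let $W_0,W_1,\dots$ be independent standard exponential variables. If
$x_0,\dots,x_m$ are distinct nonzero reals, partial fractions in the
characteristic function show that the density of $\sum_iW_i/x_i$ at $p>0$ is
\[
\Big(\prod_ix_i\Big)\sum_{j:\,x_j>0}\frac{e^{-x_jp}}{\prod_{i\ne j}(x_i-x_j)} .
\]
Write $S=\{\tau_1,\dots,\tau_m\}$ and put
\[
X_s=\sum_{i=1}^m\frac{W_i}{\tau_i-s},\qquad X_{t,s}=X_s+\frac{W_0}{t-s}.
\]
Take $x_0=t-s$ and $x_i=\tau_i-s$, and integrate the density against $k$. By
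\eqref{laplace} and Lagrange's formula,
\[
R(t)\big[E(t-s)-I_S(E(\cdot-s))(t)\big]=\frac{R(s)}{t-s}\,\EE\,k(X_{t,s}).
\]
The same identity holds for $F$ and $\kappa$. Thus, for almost every $t<t_*$,
including negative $t$,
\begin{equation}\label{ident}
R(t)(w-I_Sw)(t)=\Phi(t)h+\mathcal T(Rg)(t),
\end{equation}
where
\[
\Phi(t)=\frac{R(0)}t\,\EE\,\kappa(X_{t,0}),\qquad
\mathcal T\psi(t)=\int_0^{t_*}\frac{\EE\,k(X_{t,s})}{t-s}\,\psi(s)\,ds .
\]

\emph{Step 2: the source term.}
A log-concave real random variable $X$ satisfies
$\PP(|X|\le p)\le Cp(\EE X^2)^{-1/2}$ with an absolute constant
\cite[Theorem 8]{CW}. Both $X_s$ and $X_{t,s}$ are log-concave. Moreover
$\EE X_s^2=\sigma(s)^{-2}$ and, with $a=1/(t-s)$,
\[
\EE X_{t,s}^2=(G+a)^2+G'+a^2\ge\tfrac13(\sigma(s)^{-2}+a^2).
\]
Therefore
\begin{equation}\label{ball}
\PP(|X_s|\le p)\le Cp\,\sigma(s),\qquad
\PP(|X_{t,s}|\le p)\le Cp\min\{\sigma(s),|t-s|\}.
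\end{equation}
This bounds all negative moments of order less than one. From \eqref{laplace},
$\|k(p)\|\le C|p|^{-\alpha}$ and $\|k'(p)\|\le C|p|^{-1-\alpha}$. With
$\varepsilon=(1-\alpha)/2$, it follows that
\[
\|k(p)-k(q)\|\le C|p-q|^\varepsilon(|p|^{-\alpha-\varepsilon}+|q|^{-\alpha-\varepsilon})
\qquad(p,q\ne0).
\]
Since $\alpha+\varepsilon<1$, \eqref{ball} and H\"older's inequality give
\[
\|\EE k(X_s)\|\le C\sigma(s)^\alpha,\quad
\|\EE k(X_{t,s})\|\le C|t-s|^\alpha,\quad
\|\EE k(X_{t,s})-\EE k(X_s)\|\le\frac{C\sigma(s)^{\alpha+\varepsilon}}{|t-s|^{\varepsilon}} .
\]
Use the second bound for $|t-s|\le\sigma(s)$ and the other two for
$|t-s|>\sigma(s)$. The adjoint of $\mathcal T$ then satisfies
\[
\|\mathcal T^*\phi(s)\|\le C\sigma(s)^\alpha\big(M\phi(s)+H^*\phi(s)\big),
\]
where $M\phi$ is the Hardy--Littlewood maximal function of $\|\phi\|$ and $H^*$ is
the maximal truncated Hilbert transform. Both are bounded on $L^{r'}(\RR)$ for
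Hilbert-space-valued functions; for $H^*$ this follows from Cotlar's inequality
and the Marcinkiewicz--Zygmund theorem. By duality,
\begin{equation}\label{T}
\|\mathcal T\psi\|_{L^r(\RR)}\le C_\alpha\|\sigma^\alpha\psi\|_{L^r(0,t_*)} .
\end{equation}

\emph{Step 3: the initial term.}
We compare $\Phi$ at positive and at negative times. Put $\varrho=1/G(0)$. Then
$X_0>0$, $\EE X_0=1/\varrho$, $\EE X_0^2\le2/\varrho^2$ and $\sigma(0)\le\varrho$.
The function $\kappa_\lambda$ is comparable to the decreasing function
$\tilde\kappa(p)=\lambda p^{\alpha-1}(p^\alpha+\lambda)^{-2}$, which satisfies
$\tilde\kappa(bp)\le b^{\alpha-1}\tilde\kappa(p)$ for $b\ge1$. Set
$B_\lambda=R(0)\int_0^{1/(2\varrho)}\tilde\kappa\,dp$.

For $t>0$, \eqref{ball} and the layer-cake formula give
$\EE\kappa_\lambda(X_{t,0})\le C\int_0^1\tilde\kappa(y/\min\{t,\varrho\})\,dy$.
Hence the multiplier of $\Phi(t)$ obeys
\[
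|\Phi_\lambda(t)|\le C\min\{(\varrho/t)^\alpha,\varrho/t\}\,B_\lambda .
\]
Now let $-2\varrho\le t\le-\varrho$. The Paley--Zygmund and Markov inequalities
give $\PP(\frac1{2\varrho}<X_0\le\frac{16}\varrho)\ge\frac1{16}$. So for
$0<p<1/(2\varrho)$ the density of $X_{t,0}$ is
\[
|t|\,\EE\big[e^{-|t|(X_0-p)};X_0>p\big]\ge c\varrho ,
\]
and $|\Phi_\lambda(t)|\ge cB_\lambda$. As $1<r<1/\alpha$, we conclude that
\[
\|\Phi h\|_{L^r(0,\infty)}\le C_\alpha\|\Phi h\|_{L^r(-2\varrho,-\varrho)} .
\]
For $t<0$, \eqref{ident} reads $\Phi h=-RI_Sw-\mathcal T(Rg)$. The first term is
bounded on $(-2\varrho,-\varrho)$ by $C(S)\max_S\|w\|$. The lemma now follows from
\eqref{ident} and \eqref{T}.
\end{proof}

To absorb a source with $\|g\|\le L\|w\|$, we need $L\sigma_S^\alpha$ to be small.
This can fail at a critical point of $R_S$ between two clusters of times. The
next lemma covers such points by combining several weights. For $R=cR_S$ with
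$c>0$ we write $G_R=G_S$ and $\sigma_R=\sigma_S$.

\begin{lemma}[Choice of weights]\label{lem:wt}
Let $J\ge0$ be an integer, $\ell=2^{-J}T$ and $n\ge13(J+1)2^J$. There are
$t_*\in Z$ and a finite nonempty family $\cF$ of functions $cR_S$, with $c>0$ and
$S\subset Z\cap(0,t_*]$, such that
\begin{equation}\label{wt}
\sum_{R\in\cF}|\sigma_R^\alpha R|^r\le C\ell^{\alpha r}\sum_{R\in\cF}|R|^r
\quad\text{a.e.\ on }(0,t_*),
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Rescale time so that $\ell=1$. We consider the dyadic intervals
$(2^ji,2^j(i+1)]\subset(0,T]$ with $0\le j\le J$, and call those of length one
cells.

\emph{Step 1: pruning.}
While some dyadic interval $I$ contains at least one but fewer than $13|I|$ of
the remaining points of $Z$, delete those points. Each interval is emptied at
most once, so fewer than $13(J+1)2^J$ points are deleted. Call the nonempty
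remainder $Z$ again, and let $t_*=\max Z$. Every dyadic interval $I$ that meets $Z$
now contains at least $13|I|$ of its points. Let $S_0$ contain one point of each
occupied cell. A \emph{gap} is a maximal run $U=(a,b]$ of empty cells to the left
of $t_*$.

\emph{Step 2: a block of points for each gap.}
We choose disjoint sets $B_U\subset Z\setminus S_0$ with
\[
B_U\subset(b,b+|U|],\qquad\#B_U=4|U| .
\]
Let $I_U$ be the dyadic interval containing $(b,b+1]$ with
$|U|/2<|I_U|\le|U|$. Then $(b,b+1]$ is its first occupied cell, and
$Z\cap I_U\subset(b,b+|U|]$. Treat the gaps in order of increasing length, taking
$B_U$ from $I_U$. If the block of an earlier gap $U'$ meets $I_U$, then
$I_{U'}\subset I_U$. The cell following $U'$ is then an occupied cell of $I_U$
other than the first, so $U'\subset I_U$. Thus $S_0$ and the earlier blocks use at
most $5|I_U|$ points of $I_U$, leaving at least $8|I_U|>4|U|$. By construction,
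\begin{equation}\label{push}
G_{B_U}\ge2\quad\text{on }\overline U .
\end{equation}
If a gap starts at $0$, add its block to $S_0$. For every $S$ with
$S_0\subset S\subset Z$, \eqref{sigma} gives $\sigma_S\le1$ on this gap and on the
closure of each occupied cell. List the other gaps from left to right as
$U_j=(a_j,b_j]$, $1\le j\le m$. Then $\sigma_S\le1$ at their endpoints.

\emph{Step 3: the family.}
Put $\cF_0=\{R_{S_0}\}$. For $R\in\cF_{j-1}$, the function $G_R$ increases on
$U_j$. Choose $z\in\overline{U_j}$ with $G_R\le-1$ on $(a_j,z)$ and $G_R\ge-1$ on
$(z,b_j)$, and set
\[
\beta_{j,R}(s)=\prod_{\tau\in B_{U_j}}\frac{\tau-z}{\tau-s},\qquad
\cF_j=\cF_{j-1}\cup\{R\beta_{j,R}:R\in\cF_{j-1}\},\qquad\cF=\cF_m .
\]
Write $\bar\sigma=\max\{1,\sigma\}\ge\sigma^\alpha$. It remains to prove \eqref{wt}
on each $U_j$, with $\bar\sigma_R$ in place of $\sigma_R^\alpha$.

Let $R\in\cF_{j-1}$ and $\beta=\beta_{j,R}$. By \eqref{sigma} and \eqref{push},
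$\sigma_R\le1$ on $[a_j,z]$ and $\sigma_{R\beta}\le1$ on $[z,b_j]$. Since
$\beta(z)=1$, $(\log\beta)'\ge2$ and $|\sigma'|\le2$,
\[
\bar\sigma_R(s)\le1+2(s-z)\le\beta(s)\ \ (z\le s\le b_j),\qquad
\bar\sigma_{R\beta}(s)\le1+2(z-s)\le\beta(s)^{-1}\ \ (a_j\le s\le z).
\]
So both $\bar\sigma_R|R|$ and $\bar\sigma_{R\beta}|R\beta|$ are at most
$\max\{|R|,|R\beta|\}$ on $U_j$. Consequently
\[
\sum_{\cF_j}|\bar\sigma_RR|^r\le2\sum_{\cF_j}|R|^r\quad\text{on }U_j .
\]

Each remaining member of $\cF$ is obtained from some $R\in\cF_j$ by multiplying
by one factor $\beta_{k,\cdot}$ for each $k$ in a nonempty subset of
$\{j+1,\dots,m\}$. Fix $s\in U_j$, and put $D_k=a_k-s\ge k-j$. Bernoulli's
inequality gives
\[
0<\beta_{k,\cdot}(s)\le\Big(1+\frac{D_k}{2|U_k|}\Big)^{-4|U_k|}\le(1+D_k/2)^{-4}.
\]
Every member of $\cF$ has $\bar\sigma(s)\le D_k$, because $(b_j,b_j+1]$ is
occupied. Also $D_k(1+D_k/2)^{-4}\le2(1+(k-j)/2)^{-3}<1$. The remaining members
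therefore contribute at most
\[
\prod_{i\ge1}\big(1+2(1+i/2)^{-3}\big)\sum_{\cF_j}|R(s)|^r ,
\]
and the product converges.
\end{proof}

\begin{theorem}[Stability from finitely many times]\label{thm:stab}
There is $C_\alpha$ with the following property. Let $f$ satisfy \eqref{lip}, and
let $Z\subset(0,T]$ have $n$ points. Suppose that either
\begin{enumerate}
\item[(i)] $n\ge C_\alpha(1+\Lambda)\log(2+\Lambda)$, or
\item[(ii)] $n\ge C_\alpha\Lambda$ and the points of $Z$ form an arithmetic progression.
\end{enumerate}
Then there is $C=C(\alpha,d,L,T,Z)$ such that, for all
$\theta,\vartheta\in\dot H^{-2}$,
\begin{equation}\label{stab}
C^{-1}\|\theta-\vartheta\|_{\dot H^{-2}}\le\max_{t\in Z}\|u_\theta(t)-u_\vartheta(t)\|
\le C\|\theta-\vartheta\|_{\dot H^{-2}} .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is \eqref{fwd}. Put $h=\theta-\vartheta$ and
$w=u_\theta-u_\vartheta=Fh+E*g$, so that $\|g(t)\|\le L\|w(t)\|$. Let
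$D=\max_Z\|w\|$ and $P=I_Zw$.

We first obtain \eqref{wt} with $L\ell^\alpha\le c_\alpha$, for any prescribed
$c_\alpha>0$. In case (i), take the least $J\ge0$ with
$L(2^{-J}T)^\alpha\le c_\alpha$. Then $2^J\le C(1+\Lambda)$, and
Lemma~\ref{lem:wt} applies if $C_\alpha$ is large. In case (ii), take
$\cF=\{R_Z\}$, $t_*=\max Z$ and $\ell=T/n$. We have $G_Z\ge n/T$ on $(0,\min Z)$
and $\operatorname{dist}(\cdot,Z)\le T/n$ on $[\min Z,t_*]$. So $\sigma_Z\le\ell$
by \eqref{sigma}.

For $S\subset Z$, the function $R_S(I_Sw-P)$ is a polynomial with coefficients of
size $O(D)$. Also $\|\sigma_S^\alpha R_SP\|_{L^r(0,t_*)}=O(D)$.
Lemma~\ref{lem:carl} thus gives, for $R\in\cF$,
\[
\|R(w-P)\|_{L^r(0,t_*)}\le C_\alpha L\|\sigma_R^\alpha R(w-P)\|_{L^r(0,t_*)}+CD ,
\]
and both sides are finite. Take $r$th powers, sum over $\cF$ and use \eqref{wt}.
For small $c_\alpha$ the first term on the right is absorbed. Each $|R|$ is
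bounded below on $(0,t_*)$, so $\|w\|_{L^r(0,t_*)}\le CD$. Finally,
\[
\|h\|_{\dot H^{-2}}\le C\|F(t)h\|\le C\|w(t)\|+CL\int_0^t(t-s)^{\alpha-1}\|w(s)\|\,ds ,
\]
and integration over $(0,t_*)$ gives $\|h\|_{\dot H^{-2}}\le CD$.
\end{proof}

\begin{rmk}
In particular, two different solutions meet fewer than
$C_\alpha(1+\Lambda)\log(2+\Lambda)$ times. The proof uses only that $A$ is
self-adjoint and positive definite and that $\|g\|\le L\|w\|$. It therefore also
covers systems and nonlinearities depending on $(t,x)$. Combining \eqref{stab}
with \eqref{fwd} and with \eqref{K} at a time in $Z$ gives
\[
\|\theta-\vartheta\|_{\dot H^{-\mu}}\le
C\max_{t\in Z}\|u_\theta(t)-u_\vartheta(t)\|_{\dot H^{2-\mu}},\qquad0<\mu\le2 .
\]
For small $\Lambda$, case (ii) allows $n=1$, and we recover the stability estimate
of \cite[Theorem 2.1]{WYZ}.
\end{rmk}

\section{Non-uniqueness from too few times}\label{sec:non}

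We first show that the order $\Lambda$ is necessary for late observations,
however they are placed.

\begin{theorem}[Lower bound on the number of times]\label{thm:few}
There is $c_\alpha>0$ with the following property. If $L\ge2\lambda_3$ and
$Z\subset[T/2,T]$ has $1\le n\le c_\alpha\Lambda$ points, then there are $f$
satisfying \eqref{lip} and $\theta\ne\vartheta$ in
$\operatorname{span}(e_1,\dots,e_4)$ such that $u_\theta(t)=u_\vartheta(t)$ for all
$t\in Z$.
\end{theorem}

\begin{proof}
Let $\partial^{-\alpha}$ denote the Riemann--Liouville integral. We shall
construct a Lipschitz function $g:[0,T]\to\RR^3$ and
$y=y(0)+\partial^{-\alpha}g$ with
\begin{equation}\label{y}
y(0)\ne0,\qquad y|_Z=0,\qquad|g(t)|\le C_\alpha(n/T)^\alpha|y(t)| .
\end{equation}

\emph{Step 1: \eqref{y} implies the theorem.}
Identify $\RR^3$ with $\operatorname{span}(e_1,e_2,e_3)$, and let $P_3$ be the
projection onto it. For small $c_\alpha$ we have $\|g\|\le\frac L2\|y\|$. Put
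$v(t)=BF(t)e_4$. Define $f_0=0$ on $\RR e_4$ and $f_0(v(t)+y(t))=g(t)$. Since
$|F_{\lambda_4}'|$ is bounded below on $(0,T]$ and $g$ is Lipschitz, $f_0$ is well
defined and $\frac L2$-Lipschitz when $B$ is large. Extend it to $L^2$ by
Kirszbraun's theorem. Then $f=f_0+AP_3$ satisfies \eqref{lip}, and both $v$ and
$v+y$ solve \eqref{pde}.

\emph{Step 2: sources with prescribed values on $Z$.}
By scaling, we may take $T=20$ in \eqref{y}, so that $Z\subset[10,20]$. Let
$Q=[\frac34,\frac54]$, and let $\chi$ be the probability density on $Q$
proportional to $(\frac1{16}-(s-1)^2)^{n+1}$. Suppose that
$p_s(z)=\sum_{k=0}^nc_k(s)(z-s)^{n-k}$, with $c_k$ holomorphic and bounded by $B$
on $|s-1|<1$. Then
\[
\varphi=\Gamma(\alpha)\sum_{k=0}^n
\frac{(-1)^k(\chi c_k)^{(k)}}{(1-\alpha)(2-\alpha)\cdots(k-\alpha)}
\]
is Lipschitz and supported in $Q$. Cauchy's estimates give $|\varphi|\le C^nB$,
and integration by parts gives
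\[
\partial^{-\alpha}\varphi(t)=\int_Q\chi(s)\,p_s(t)\,(t-s)^{\alpha-1-n}\,ds,
\qquad t>\tfrac54 .
\]
We use this twice. Given a bounded holomorphic $\Psi$ on
$\operatorname{Re}z>4$, let $p_s$ interpolate $\Psi(z)(z-s)^{n+1-\alpha}$ at $Z$.
Hermite's formula on the circle $|z-15|=6$ gives $B\le C^n\sup|\Psi|$. The
resulting source $\varphi_\Psi$ satisfies
\[
\partial^{-\alpha}\varphi_\Psi=\Psi\ \text{ on }Z,\qquad
|\varphi_\Psi|\le C^n\sup|\Psi| .
\]
The choice $p_s(z)=\prod_{\tau\in Z}(\tau-z)$ gives a source $\varphi_*$ with
$|\varphi_*|\le C^n$. Its integral $\partial^{-\alpha}\varphi_*$ vanishes on $Z$ and
is at least $7^n(9/4)^{-n-1}\ge1$ on $(\frac54,3]$. Take $\Psi=1$, let
$B_n=\sup_{[0,3]}|\partial^{-\alpha}\varphi_1|\le C^n$, and put
$g_3=B_n\varphi_*-\varphi_1$ and $y_3=1+\partial^{-\alpha}g_3$. Then $g_3$ is real,
supported in $Q$ and bounded by $C^n$. Moreover $y_3|_Z=0$, and $y_3\ge1$ on
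$[0,3]\setminus Q$.

\emph{Step 3: a wave packet which dominates the source.}
For large $K$ let $V(z)=\exp(2\ii Kz-K(z-1)^2)$ and
$g_1(t)=V(t)\min\{1,(3-t)_+\}$. For $0\le\eta\le1$ we have
$|V(s+\ii\eta)|\le e^{-K(s-1)^2-K\eta}$. For $0<t\le2$, move the integral defining
$\partial^{-\alpha}g_1(t)$ to the other three sides of the rectangle
$[0,t]+\ii[0,1]$. The left and top sides contribute $O(e^{-K})$. The right side
has modulus
\[
\frac{|V(t)|}{\Gamma(\alpha)K^\alpha}
\Big|\int_0^K\eta^{\alpha-1}e^{-2\eta(1+\ii(t-1))+\eta^2/K}\,d\eta\Big| .
\]
As $K\to\infty$, the last integral tends to
$\Gamma(\alpha)(2+2\ii(t-1))^{-\alpha}\ne0$, uniformly in $t$. Since
$|g_1|\le e^{-K}$ on $[2,3]$, we obtain for $K\ge K_0(\alpha)$
\begin{equation}\label{packet}
|g_1|\le CK^\alpha\big(|\partial^{-\alpha}g_1|+e^{-K}\big)\quad\text{on }[0,3].
\end{equation}
The same deformation, with the rectangle $[0,2]+\ii[0,1]$, shows that
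$\Psi(z)=\Gamma(\alpha)^{-1}\int_0^3(z-s)^{\alpha-1}g_1(s)\,ds$ is $O(e^{-K})$ on
$\operatorname{Re}z>4$. In $\mathbb C\times\RR=\RR^3$ define
\[
g=(g_1-\varphi_\Psi,\ e^{-K/2}g_3),\qquad
y=(\partial^{-\alpha}(g_1-\varphi_\Psi),\ e^{-K/2}y_3).
\]
Then $y(0)\ne0$ and $y|_Z=0$. Choose $K=C_\alpha n$ so large that $\varphi_\Psi$ and
$\partial^{-\alpha}\varphi_\Psi$ are at most $e^{-3K/4}$ in modulus and
$|g_3|\le e^{K/4}$. By \eqref{packet}, $|g_1|\le CK^\alpha(|y|+e^{-3K/4})$ on
$[0,3]$. On $[0,3]\setminus Q$ we have $|g|=|g_1|$ and $|y|\ge e^{-K/2}$. On $Q$ we
have $|g_1|\ge e^{-K/16}$, so $|g|\le3|g_1|$ and the error term is absorbed by
$|g_1|$. For $t>3$ we have $g=0$. In every case $|g|\le CK^\alpha|y|$, which
proves \eqref{y}.
\end{proof}

The nonlinearity just constructed is not pointwise in $x$. For a scalar equation
the source must vanish wherever the difference of the two solutions does. The
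next lemma meets this constraint at one observation time. We call a function
\emph{smooth} if it belongs to every $\dot H^s$.

\begin{lemma}[A source avoiding the nodal set]\label{lem:tube}
There is a nonzero $g\in C_c^\infty((0,T)\times\Omega)$ such that, with
$h=-\cK g$, the function $w=Fh+E*g$ has no zero on $\operatorname{supp}g$.
Moreover $w(T)=0$, and $h$ is smooth and nonzero.
\end{lemma}

\begin{proof}
We use the subordination formula
$E(t)=\alpha t^{\alpha-1}\int_0^\infty\tau M_\alpha(\tau)e^{-\tau t^\alpha A}d\tau$,
where the Wright function $M_\alpha$ is a probability density with all moments
finite \cite{Jin}. By the usual heat kernel bounds, the kernel $E(t,x,y)$ is
nonnegative, and it tends to zero as $t\to0$, uniformly for $|x-y|\ge\delta>0$.
For small $t$ and for $x,y$ in a compact subset of $\Omega$, it satisfies
\begin{equation}\label{kernel}
E(t,x,y)\ge ct^{\alpha-1-\alpha d/2}\qquad\text{if }|x-y|\le4t^{\alpha/2}.
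\end{equation}
Put $\mathcal N(t,s)=F(t)F(T)^{-1}E(T-s)$, so that
$F(t)h=-\int_0^T\mathcal N(t,s)g(s)\,ds$. For $t,s\in(0,T)$, the multipliers of
$E(t)$ and $\mathcal N(t,s)$ are positive and $O(\lambda^{-2})$, locally uniformly.
As $\sum\lambda_j^{-2}<\infty$, both kernels are jointly continuous.

Consider the line through the centre of $\Omega$ parallel to the first axis. Let
$a,b$ be its points with first coordinates $\frac13,\frac23$, and let $s_1=T/2$. By
reflection symmetry and positive definiteness,
$-\mathcal N(s_1,s_1)(\delta_a-\delta_b)$ is negative at $a$ and positive at $b$.
It is also negative at some point $a'$ of the line slightly to the left of $a$.
These signs at $a'$ and $b$ persist if $\delta_a,\delta_b$ are replaced by weakly
close probability measures $\mu_1$ on $[a,b]$ and $\mu_2$ on $[a',b]$. We choose
them with positive continuous densities along the segments. Since
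$a'\notin[a,b]$, we can then fix $s_2>s_1$ so close to $s_1$ that
\[
V_1(t)=-\mathcal N(t,s_1)\mu_1+\mathcal N(t,s_2)\mu_2,\qquad
V_2(t)=V_1(t)+E(t-s_1)\mu_1
\]
satisfy $V_1(s_1,b)>0>V_2(s_2,a')$.

Parametrize the two segments affinely by $x_j(\tau)$, $0\le\tau\le1$, with
$x_1(0)=b$ and $x_2(0)=a'$. Let $m_j(\tau)$ be the corresponding densities. For
small $\varepsilon$ put $\rho=\varepsilon^{2/(2-\alpha)}$, and let $\psi$ be the
uniform probability density on the ball of radius
$\rho^{\alpha/2}=\rho/\varepsilon$ about the origin. Define moving sources by
\[
g_j(s_j+\varepsilon\tau,x)=\varepsilon^{-1}m_j(\tau)\psi(x-x_j(\tau)),
\qquad0\le\tau\le1,
\]
and by zero at other times. Take $g=g_1-g_2$. As $\varepsilon\to0$, we have
$g_j\to\delta_{s_j}\otimes\mu_j$ weakly. Hence, uniformly,
\[
w=V_1+E*g_1+o(1)\ \text{ on }\operatorname{supp}g_1,\qquad
w=V_2-E*g_2+o(1)\ \text{ on }\operatorname{supp}g_2 .
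\]
There is $\tau_0>0$, independent of $\varepsilon$, such that $V_1$ and $-V_2$ are
bounded below by a positive constant on the parts of the respective supports
with $\tau\le\tau_0$. On the parts with $\tau\ge\tau_0$, keep only the time lags in
$[\rho,2\rho]$ in the convolution. The spatial points involved are within
$4\rho^{\alpha/2}$ of each other, so \eqref{kernel} gives
\[
E*g_j\ge c\varepsilon^{-1}\rho^{\alpha-\alpha d/2}
\ge c\varepsilon^{-1+\alpha/(2-\alpha)}\longrightarrow\infty .
\]
Since $E*g_j\ge0$ everywhere, for small $\varepsilon$ we have $w>0$ on
$\operatorname{supp}g_1$ and $w<0$ on $\operatorname{supp}g_2$.

Now mollify $g$. The mollifications converge in $L^p(0,T;L^2)$ for every
$p<\infty$, and $E(t):L^2\to\dot H^{7/4}\subset C(\overline\Omega)$ has norm
$O(t^{\alpha/8-1})$. Thus $w$ is continuous and changes by a uniformly small
amount near $\operatorname{supp}g$, so the signs persist. We have $w(T)=0$ by the
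definition of $h$, and $h$ is smooth by \eqref{K}. At the earliest time in
$\operatorname{supp}g$ we have $w=Fh$, so $h\ne0$.
\end{proof}

Subdiffusion damps fast spatial oscillations only by a factor proportional to
$t^{-\alpha}$, once they are rescaled by their eigenvalue. We use this to encode a
time-dependent nonlinearity in the initial state of an autonomous equation.

\begin{theorem}[Failure of backward uniqueness]\label{thm:sine}
Let $0<\alpha<1$, $1\le d\le3$ and $T>0$. For all sufficiently large $L$, the
equation $\partial_t^\alpha u-\Delta u=L\sin u$ with Dirichlet conditions has two
smooth initial states $\theta\ne\vartheta$ with $u_\theta(T)=u_\vartheta(T)$.
\end{theorem}

\begin{proof}
\emph{Step 1: an auxiliary equation.}
Take $g,h,w$ from Lemma~\ref{lem:tube}, scaled so that $|w|\le1$ on
$\operatorname{supp}g$. Then $b=g/(1-\cos w)$, extended by zero, lies in
$C_c^\infty((0,T)\times\Omega)$. Put $v_0=E*b$, $q=\ii be^{-\ii v_0}$ and
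\[
\bar f(t,x,v)=b\cos(v-v_0)=\operatorname{Im}(qe^{\ii v}).
\]
For $\eta\in\dot H^{-1/2}$, let $v_\eta$ solve $v=F\eta+E*\bar f(v)$, and set
$\bar K(\eta)=\cK\bar f(v_\eta)$. The notation is consistent because
$\bar f(v_0)=b$. Also $\bar f(v_0-w)=b-g$, so $v_{-h}=v_0-w$. Since $w(T)=0$,
\begin{equation}\label{two}
\bar K(0)=-h+\bar K(-h).
\end{equation}
We have $|\bar f(v)-\bar f(v_0)|\le C|v-v_0|^{3/2}$ and
\[
\|v_\eta(t)-v_0(t)\|_{L^3}\le C\|v_\eta(t)-v_0(t)\|_{\dot H^{1/2}}
\le Ct^{-\alpha/2}\|\eta\|_{\dot H^{-1/2}} .
\]
By \eqref{K}, it follows that
\begin{equation}\label{flat}
\|\bar K(\eta)-\bar K(0)\|_{\dot H^{-1/2}}\le C\|\eta\|_{\dot H^{-1/2}}^{3/2}.
\end{equation}

\emph{Step 2: oscillating initial states.}
Define $q_x(\tau)=q(\tau^{-1/\alpha},x)$ for $\tau>T^{-\alpha}$, $q_x(\tau)=0$ for
$|\tau|\le T^{-\alpha}$, and $q_x(-\tau)=\overline{q_x(\tau)}$. Then
$q_x(\tau)=\int e^{\ii\tau z}\check q_x(z)\,dz$, where $\check q_x$ is a real Schwartz
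function, uniformly in $x$, and $\int\check q_x=\int z\check q_x=0$.

Let $\pi$ be an even probability density with $\pi(z)\simeq(1+|z|)^{-4}$ whose
Fourier transform vanishes for $|\tau|\ge T^{-\alpha}$. For example, normalize the
convolution of $(1+|z|)^{-4}$ with $z^{-4}\sin^4(T^{-\alpha}z/4)$. Fix $L$ so large
that $\pi_x=\pi+\check q_x/L$ lies between $\pi/2$ and $2\pi$. Then $\pi_x$ is a
centred probability density, and
\[
L\int e^{\ii t^{-\alpha}z}\pi_x(z)\,dz=q(t,x),\qquad0<t\le T .
\]
Let $H(x,y)$, $0<y<1$, be the quantile function of $\pi_x$, extended periodically
in $y$. It is continuous in $x$ and bounded by $C(y(1-y))^{-1/3}\in L^2(0,1)$.
Choose $H_m\in C_c^\infty(\Omega)$ within $1/m$ of $H(x,mx_1)$ in $L^2$. Periodic
averaging gives $H_m\rightharpoonup0$ in $L^2$ and
$Le^{\ii t^{-\alpha}H_m}\rightharpoonup q(t)$ weakly-$*$ in $L^\infty$.

Put $\theta_m=\Gamma(1-\alpha)AH_m$. The operator $\Gamma(1-\alpha)AF(t)-t^{-\alpha}$
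is compact, so $F(t)\theta_m-t^{-\alpha}H_m\to0$ in $L^2$. Therefore
\begin{equation}\label{weak}
Le^{\ii F(t)\theta_m}\rightharpoonup q(t)\quad\text{weakly-$*$ in $L^\infty$, for each }t\in(0,T].
\end{equation}

\emph{Step 3: convergence to the auxiliary equation.}
Set $K_m(\eta)=\cK(L\sin u_{\theta_m+\eta})$. We claim that $K_m\to\bar K$ in
$\dot H^{-1/2}$, uniformly for $\eta$ in a bounded subset of $\dot H^{-1/2}$. Put
\[
\rho_m=L\sin(F\theta_m+v_\eta)-\bar f(v_\eta)
=\operatorname{Im}\big[(Le^{\ii F\theta_m}-q)e^{\ii v_\eta}\big].
\]
For fixed $t$, the functions $v_\eta(t)$ are bounded in $\dot H^{1/2}$, hence
precompact in $L^2$. By \eqref{weak} and the compact embedding
$L^2\subset\dot H^{-1/4}$, we have $\sup_\eta\|\rho_m(t)\|_{\dot H^{-1/4}}\to0$.
These quantities are uniformly bounded, so they tend to zero in every $L^p(0,T)$
with $p<\infty$. The difference $d_m=u_{\theta_m+\eta}-F\theta_m-v_\eta$ satisfies
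\[
\|d_m(t)\|\le CL\int_0^t(t-s)^{\alpha-1}\|d_m(s)\|\,ds
+C\int_0^t(t-s)^{7\alpha/8-1}\|\rho_m(s)\|_{\dot H^{-1/4}}\,ds .
\]
Gronwall's inequality gives $\sup_{\eta,t}\|d_m(t)\|\to0$. The claim follows from
\eqref{K} with $s=-\frac14$ and $\mu=\frac14$.

\emph{Step 4: a fixed point.}
Consider the map $\eta\mapsto-h+K_m(-h)-K_m(\eta)$ on a closed ball about $0$ in
$\dot H^{-1/2}$, of radius less than $\|h\|_{\dot H^{-1/2}}$. It is continuous. By
\eqref{K} its range is bounded in $\dot H^{-1/4}$, so it is compact. By Step 3
and \eqref{two}, it converges uniformly to $\bar K(0)-\bar K(\eta)$. By
\eqref{flat}, it preserves the ball if the radius is small and $m$ is large.
Schauder's theorem gives a fixed point $\eta\ne-h$. Since
\[
F(T)^{-1}u_{\theta_m+\eta}(T)=\theta_m+\eta+K_m(\eta),
\]
the states $\theta=\theta_m+\eta$ and $\vartheta=\theta_m-h$ satisfy
$u_\theta(T)=u_\vartheta(T)$.

\emph{Step 5: regularity.}
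The state $\vartheta$ is smooth, and
$\theta=\vartheta+L\cK(\sin u_\vartheta-\sin u_\theta)$. We apply \eqref{K} repeatedly
with $\mu=\frac14$. Let $u$ be either solution. For data in $\dot H^{-1/2}$ we have
$\|\sin u\|_{\dot H^1}\le\|u\|_{\dot H^1}\le Ct^{-3\alpha/4}$, so
$\theta\in\dot H^{3/4}$. Then
\[
\|\sin u\|_{\dot H^2}\le\|u\|_{\dot H^2}+\|\nabla u\|_{L^4}^2
\le\|u\|_{\dot H^2}+C\|u\|_{\dot H^{7/4}}^2\le Ct^{-\alpha},
\]
so $\theta\in\dot H^{7/4}$ and $u$ is bounded. As the sine is odd, odd reflection
and Moser's inequality on the torus give
$\|\sin u\|_{\dot H^s}\le C\|u\|_{\dot H^s}$ for every $s\ge0$. Hence
$\theta\in\dot H^s$ with $s\ge\frac74$ implies
$\|\sin u(t)\|_{\dot H^{s+1}}\le Ct^{-\alpha/2}$, and so $\theta\in\dot H^{s+3/4}$.
Thus $\theta$ is smooth.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:sine} shows that some restriction on the terminal time is
necessary in \cite{WYZ}, for every order $\alpha\in(0,1)$. In
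Theorems~\ref{thm:few} and~\ref{thm:sine} the two states give the same law
$\PP_\theta^N$ for every $N$, with $Z=\{T\}$ in the second case. No estimator is
then consistent at both.
\end{rmk}

\section{Matching bounds for the posterior contraction rate}\label{sec:post}

With \eqref{stab} available, the statistical analysis follows the standard scheme
of \cite{GGV,Nickl}. Fix $\gamma>d/2$ and put
\[
m=\lceil N^{d/(2\gamma+4+d)}\rceil,\qquad\delta_N=m^{-(\gamma+2)/d},
\]
so that $N\delta_N^2\simeq m$. Let $\Pi_N$ be the law of the rescaled
Whittle--Mat\'ern series $m^{-1/2}\sum_j\lambda_j^{-\gamma/2}\zeta_je_j$, with
independent standard normal $\zeta_j$.

\begin{theorem}[Posterior contraction]\label{thm:post}
Let $f$ and $Z$ be as in Theorem~\ref{thm:stab}. Let $\theta_0\in\dot H^\gamma$ and
$-2\le\xi<\gamma-d/2$. There is $C$ such that
\[
\Pi_N\Big(\|\theta-\theta_0\|_{\dot H^\xi}>CN^{-\frac{\gamma-\xi}{2\gamma+4+d}}\ \Big|\ D_N\Big)
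\longrightarrow0\quad\text{in }\PP_{\theta_0}^N\text{-probability}.
\]
\end{theorem}

\begin{proof}
For $\theta$ in a bounded subset of $L^2$, the regression functions are uniformly
bounded by \eqref{fwd}. The squared Hellinger distance and the first two moments
of the log-likelihood ratio are then comparable to the squared $L^2$ distance of
the regression functions \cite[Proposition 1.3.1]{Nickl}. By \eqref{stab}, they
are comparable to $\|\theta-\vartheta\|_{\dot H^{-2}}^2$.

The general contraction theorem (\cite[Theorem 2.1]{GGV} and its proof) therefore
takes the following form. Suppose that
\begin{equation}\label{prior}
\Pi_N\big(\|\theta-\theta_0\|_{\dot H^{-2}}\le C\delta_N,\ \|\theta-\theta_0\|\le1\big)\ge e^{-Cm}.
\end{equation}
Suppose also that for every $b>0$ there are sets $\Theta_N$, uniformly bounded in
$L^2$, with $\Pi_N(\Theta_N^c)\le e^{-bm}$ and with metric entropy $O(m)$ in
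$\dot H^{-2}$ at a scale $O(\delta_N)$. Then, for large $b$ and $C$, the posterior
mass of $\{\theta\in\Theta_N:\|\theta-\theta_0\|_{\dot H^{-2}}\le C\delta_N\}$ tends to
one in probability.

By the Cameron--Martin inequality, it suffices to prove \eqref{prior} for
$\theta_0=0$; the shift costs a factor $\exp(-m\|\theta_0\|_{\dot H^\gamma}^2/2)$.
Let $P_m$ project onto $e_1,\dots,e_m$. The event that
$|\zeta_j|\le(j/m)^{(\gamma+2)/d}$ for all $j\le m$ has probability at least
$e^{-Cm}$. On it, $\|P_m\theta\|_{\dot H^{-2}}\le C\delta_N$ and
$\|P_m\theta\|\le Cm^{-\gamma/d}$. The independent tail satisfies
\[
\EE\|(I-P_m)\theta\|_{\dot H^s}^2\simeq m^{-2(\gamma-s)/d},\qquad s<\gamma-d/2 .
\]
Markov's inequality with $s=-2$ and $s=0$ now proves \eqref{prior}.

Let $s=\max\{\xi,0\}$ and
\[
\Theta_N=\big\{\theta:\|P_m\theta\|_{\dot H^\gamma}\le B,\
\|(I-P_m)\theta\|_{\dot H^s}\le Bm^{-(\gamma-s)/d}\big\}.
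\]
In each of these two norms, the largest coordinate variance is $O(1/m)$ times the
total variance. Gaussian concentration gives $\Pi_N(\Theta_N^c)\le2e^{-cB^2m}$ for
large $B$. On $\Theta_N$ the tail is $O(\delta_N)$ in $\dot H^{-2}$. A ball of
$\dot H^\gamma$ has entropy $O(\delta_N^{-d/(\gamma+2)})=O(m)$ in $\dot H^{-2}$ at scale
$\delta_N$. So the general theorem applies. On the resulting set,
\[
\|\theta-\theta_0\|_{\dot H^\xi}\le
\lambda_m^{(\xi+2)/2}\|\theta-\theta_0\|_{\dot H^{-2}}
+\|(I-P_m)\theta\|_{\dot H^\xi}+\|(I-P_m)\theta_0\|_{\dot H^\xi}
\le Cm^{-(\gamma-\xi)/d}.\qedhere
\]
\end{proof}

No estimator attains a faster rate, for any finite set of positive times.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $f$ satisfy \eqref{lip}, let $Z\subset(0,T]$ be finite and nonempty, and let
$-2\le\xi<\gamma$. For all $B,\varepsilon>0$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\widehat\theta_N}\ \sup_{\|\theta\|_{\dot H^\gamma}\le B}
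\PP_\theta^N\Big(\|\widehat\theta_N-\theta\|_{\dot H^\xi}>cN^{-\frac{\gamma-\xi}{2\gamma+4+d}}\Big)
\ge1-\varepsilon ,
\]
where the infimum is over all estimators based on $D_N$.
\end{theorem}

\begin{proof}
The Varshamov--Gilbert bound gives at least $e^{cm}$ vectors
$\omega\in\{-1,1\}^m$ at pairwise Hamming distance at least $m/8$. For small $a>0$
put $\theta_\omega=am^{-\gamma/d-1/2}\sum_{j=1}^m\omega_je_{m+j}$. These states have
$\dot H^\gamma$ norm at most $Ca\le B$ and are $cam^{-(\gamma-\xi)/d}$-separated in
$\dot H^\xi$. By \eqref{fwd},
\[
\mathrm{KL}(\PP_{\theta_\omega}^N,\PP_{\theta_{\omega'}}^N)
=\frac N{2n}\sum_{t\in Z}\|u_{\theta_\omega}(t)-u_{\theta_{\omega'}}(t)\|^2
\le Ca^2N\delta_N^2\le Ca^2m .
\]
By Fano's inequality, every test among them has maximal error probability at
least $1-Ca^2-o(1)$. Taking $a$ small proves the theorem.
\end{proof}

\begin{rmk}
The question of matching bounds was raised in \cite{LZJ} for uniformly sampled
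times. Theorems~\ref{thm:post} and~\ref{thm:minimax} answer it for the finite
designs considered here. Two questions about the number of times remain open.
We do not know whether the logarithm in Theorem~\ref{thm:stab}(i) can be removed;
it enters only through the pruning step of Lemma~\ref{lem:wt}. Also, the lower
bound of order $\Lambda$ concerns the full class \eqref{lip}. For autonomous
scalar nonlinearities we have shown only that one time can fail and that the
numbers in Theorem~\ref{thm:stab} suffice.
\end{rmk}

\end{document}
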